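\documentclass[11pt,letterpaper]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\BPE}{\mathrm{BPE}}
\newcommand{\cnt}{\mathrm{cnt}}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\D}{\mathcal D}
\newcommand{\cc}{c_\infty}
\newcommand{\str}[1]{\texttt{#1}}
\newcommand{\tok}[1]{[\texttt{#1}]}

\title{BPE in Random Order Saves $\frac23-\varepsilon$ of the Optimum\\ with $O(k/\varepsilon)$ Merges, and No Trainer Can Beat $\frac23$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
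\maketitle

\begin{abstract}
A Byte-Pair Encoding (BPE) tokeniser is a list of merges, each of which replaces every occurrence of one pair of symbols.
Baliga, Xie and Byju showed that the greedy list of length $k$ has worst-case ratio exactly $\frac12(1-e^{-2})\approx0.432$
against the saving of the best $k$ merges that may skip occurrences. We determine how much of this loss a better trainer can
avoid once the list may be a large constant factor longer. For lists of length $K$ with $k\ll K\ll k^{3/2}$, the worst case of
greedy is $\frac12$, and the best guarantee that any trainer can have, whatever its running time, is $\frac23$. A small change
to BPE attains it: merge a uniformly random pair among those whose count exceeds a threshold $\lambda$. The proof rests on the
inequality $\OPT\le\frac32\E[G]+36k\lambda$, where $G$ is the saving of the run. Without a limit on running time, $16k$ merges
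always reach $\frac23$ and $k$ merges always reach $\frac12$. So at equal budgets the worst ratio between full and partial
merges, known to lie between $0.432$ and $\frac{11}{12}$, lies between $\frac12$ and $\frac23$; its exact value is open.
Catching up with the optimum takes about $k^2$ merges, for greedy and for the best list alike.
\end{abstract}

\section{Introduction}\label{sec:intro}

A tokeniser built by Byte-Pair Encoding (BPE) \cite{gage,sennrich} is stored as an ordered list of merges. To encode a text,
one goes down the list and replaces, for each entry, every occurrence of its pair of symbols by a new symbol. The number of
symbols that a list removes from a corpus is its \emph{saving}. The standard trainer writes the list greedily, taking a most
frequent pair each time.

Two different things can keep the saving small. The trainer may choose badly. Or there may be no good list, because a merge
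fires wherever its pair occurs, including places where it does harm. The first kind of loss calls for a better trainer, whose
output every existing encoder could use. The second can be removed only by changing the encoder. This paper separates the two.

\paragraph{The question.} Following Zouhar et al.~\cite{zouhar}, Kozma and Voderholzer \cite{kv} study BPE as an approximation
algorithm. Their benchmark $\OPT(\T,k)$ is the largest saving on a corpus $\T$ of $k$ \emph{partial} merges, which may skip
occurrences. Equivalently, one chooses $k$ rules and segments the corpus optimally with the words they spell. Baliga, Xie and
Byju \cite{bxb} proved that the worst-case ratio of $k$ greedy merges against this benchmark is $\cc=\frac12(1-e^{-2})$. Their
tool is the \emph{shadow inequality}
\begin{equation}\label{eq:shadow}
\OPT(\T,k)\;\le\;2G_i+k\,g_{i+1},
\end{equation}
in which $G_i$ is the saving of $i$ greedy merges and $g_{i+1}$ that of the next. Extra merges make the last term small. The
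factor $2$ stays.

Is this factor the price of greed, or the price of using a merge list at all? Write $\OPT^m(\T,K)$ for the saving of the best
list of at most $K$ merges and $\BPE(\T,K)$ for that of a greedy list, and put
\[
\gamma(k,K)=\inf\frac{\OPT^m(\T,K)}{\OPT(\T,k)},\qquad \rho(k,K)=\inf\frac{\BPE(\T,K)}{\OPT(\T,k)} .
\]
Both infima range over corpora with $\OPT(\T,k)>0$, and the second also over tie-breaking rules. No trainer that outputs $K$
merges has a guarantee above $\gamma(k,K)$. As far as we know, the published lower bounds on $\gamma$ are those inherited from
greedy, and the upper bound is the ratio $\frac{11}{12}$ of an example with $K=k=4$ \cite[Figure~2]{kv}.

\paragraph{Main result.} \emph{Random-order BPE} has a threshold $\lambda$. As long as some pair has count above $\lambda$, it
merges one such pair, chosen uniformly at random. After merging two equal letters $\str{aa}$ it also merges $\tok{aa}$ with
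$\str a$.

\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Main theorem} (Theorems~\ref{thm:main} and~\ref{thm:exact}). For every corpus and all $k$ and $K$, random-order BPE finds
in polynomial time a list of at most $K$ merges with expected saving at least
\[
\Bigl(\frac23-\frac{50k}{K}\Bigr)\OPT(\T,k).
\]
No trainer has a better constant: if $K/k\to\infty$ and $K/k^{3/2}\to0$, then $\gamma(k,K)\to\frac23$, while
$\rho(k,K)\to\frac12$.

\smallskip
\textbf{Random-order inequality} (Theorem~\ref{thm:ineq}). The saving $G$ of a run with threshold $\lambda$ satisfies, for
every $k$,
\[
\OPT(\T,k)\;\le\;\tfrac32\,\E[G]+36\,k\lambda .
\]

\textbf{Short lists} (Theorems~\ref{thm:convert} and~\ref{thm:half}). For every corpus and every $k$,
\[
\OPT^m(\T,16k)\;\ge\;\tfrac23\,\OPT(\T,k)\qquad\text{and}\qquad\OPT^m(\T,k)\;\ge\;\tfrac12\,\OPT(\T,k).
\]
\end{minipage}}
\end{center}

So the factor $2$ of \eqref{eq:shadow} can be lowered to $\frac32$ by changing the trainer, and no further. Of the half of the
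optimum that greedy can lose even with a generous budget, one sixth of the optimum is due to greed and one third to the format.
The guarantees hold for every alphabet and for optimal tokens of any length.

We also find the budget at which the loss disappears. Greedy matches $\OPT(\T,k)$ asymptotically once $K\gg k^2$, and for no
$\delta>0$ can any trainer do so with $k^{2-\delta}$ merges (Theorem~\ref{thm:large}). Table~\ref{tab:results} lists the results.

\paragraph{What this means for deployed trainers.} Random-order BPE outputs an ordinary merge list, so the encoder is unchanged.
Its inequality also holds for each part of the corpus against the optimum for that part, for example for each language of a
multilingual corpus. The upper bound applies at realistic sizes: there is a corpus over $256$ letters on which no list of
$2^{18}$ merges saves $70\%$ of what $65{,}280$ partial merges save. On the other hand, the proved guarantee passes $\frac12$ only
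for $K>300k$, and we make no claim about natural text (Section~\ref{sec:limits}).

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}llll@{}}
\toprule
Length of the list & Greedy, $\rho(k,K)$ & Best list, $\gamma(k,K)$ & Where\\
\midrule
$K=k$ & $\cc\approx0.432$ \cite{bxb} & between $\frac12$ and $\frac23$ & Theorem~\ref{thm:half}\\
$K=16k$ & at most $\frac12$ & exactly $\frac23$ & Theorems~\ref{thm:upper} and~\ref{thm:convert}\\
$k\ll K\ll k^{3/2}$ & exactly $\frac12$ & exactly $\frac23$, in polynomial time & Theorem~\ref{thm:exact}\\
$K\le k^{2-\delta}$ & below $1$ & below $1$ & Theorem~\ref{thm:large}(b)\\
$K\gg k^2$ & at least $1$ & at least $1$ & Theorem~\ref{thm:large}(a)\\
\bottomrule
\end{tabular}
\caption{Worst-case ratios against the best $k$ partial merges, as $k\to\infty$. All proofs are by hand.}
\label{tab:results}
\end{table}

\paragraph{Relation to earlier work.} The closest work is \cite{bxb}. We use its isolation lemma throughout, its guarantee for
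greedy to choose the threshold, and its shadow and windows in Section~\ref{sec:equal}, where we sharpen its count of windows. The
value $\frac12$ for greedy is included for comparison: it follows from \eqref{eq:shadow} and a variant of a construction in
\cite[Section~3.1]{kv}. The trainer, its analysis, the bounds on $\gamma$ and the quadratic threshold are new.
Section~\ref{sec:related} credits related ideas from other areas.

\paragraph{Roadmap.} Section~\ref{sec:overview} outlines the proofs, Section~\ref{sec:prelim} fixes the model, and
Section~\ref{sec:warmup} works a small example. Section~\ref{sec:proof} proves the guarantee and Section~\ref{sec:upper} the
matching upper bound. Sections~\ref{sec:convert}, \ref{sec:equal} and~\ref{sec:large} treat new text and derandomisation, equal
budgets, and larger budgets. Sections~\ref{sec:related} and~\ref{sec:limits} discuss related work and open problems.

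\section{Technical overview}\label{sec:overview}

\paragraph{The random-order inequality, and why the factor is $\frac32$.} Look at one token of the optimum. A replacement inside
it saves one symbol and uses up one of the symbols that the optimum saves there. A replacement across one of its ends also uses
up one, but its gain must be shared with the neighbouring token, so it is worth only $\frac12$. Greedy can be led to make only
replacements of the second kind. A uniformly random choice cannot: the token has two ends and, until it is finished, at least one
pair inside. The average gain is therefore at least $\frac13(1+\frac12+\frac12)=\frac23$.

\paragraph{Paying for rare pairs.} This reasoning needs a pair inside the token whose count is above the threshold. We cut the
optimal tokens into pieces of at most six letters. A finished piece of six letters saves at least four symbols under any order of
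merges, which pays for the cutting. The $k$ optimal rules spell only $15k$ different factors of two to six letters, and each
factor belongs to a single pair of symbols. So the rare pairs cost $O(k\lambda)$ in total.

\paragraph{Inputs on which every list loses a third.} On $\str{abcabc}\cdots$ partial merges can pair off all the letters. The
first full merge, whichever it is, takes two letters out of every three and strands the third. To continue, a list needs a rule
that mentions all of $\str a$, $\str b$ and $\str c$. An alphabet of $q$ letters has about $q^2$ pairs but about $q^3/3$ such
words, and the list cannot afford a rule for each.

\paragraph{Equal budgets.} For $K=k$ we go through the optimal rules in their own order and spend one full merge on each, on a
pair shared by the windows that \cite{bxb} attaches to the rule. Later merges can give an earlier rule new windows. We show that
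such a window already contains enough replacements to pay for itself.

\section{Model and notation}\label{sec:prelim}

\paragraph{Tables, cuts and tokens.} A corpus is a \emph{word table} $\T$: a finite list of strings, its \emph{rows}, with
positive integer weights. A single string is a table with one row. A row of $n$ letters has the \emph{cuts} $0,\dots,n$, where
cut $e$ follows position $e$, and $(\alpha,\beta]$ denotes the positions between cuts $\alpha$ and $\beta$. A tokenisation divides
each row into intervals, the \emph{tokens}, each carrying a symbol. A cut strictly inside a token is \emph{erased}, and every
other cut \emph{survives}. The saving is the number of erased cuts. In all counts over a table, an item has the weight of its row.

\paragraph{Merges.} Initially each letter is a token. A pair $(X,Y)$ \emph{occurs} where a token $X$ is followed by a token $Y$.
The two tokens \emph{meet} at the cut between them, and the pair \emph{spells} the word they cover. A \emph{partial merge} of
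$(X,Y)$ replaces some non-overlapping occurrences by a fresh symbol. The \emph{full merge} scans each row from the left and
replaces every occurrence that does not overlap the one replaced before it. A \emph{merge list} is a sequence of full merges; it
can be applied to any string.

The count $\cnt(X,Y)$ is the saving that the full merge would add to the current tokenisation of the table, and greedy always
merges a pair of largest count. A run of $j$ equal tokens has $j-1$ occurrences and $\lfloor j/2\rfloor$ replacements. Hence
\begin{equation}\label{eq:raw}
\text{$(X,Y)$ has $\cnt(X,Y)$ occurrences if $X\ne Y$, and at most $2\cnt(X,Y)$ if $X=Y$.}
\end{equation}

\begin{lemma}[isolation {\cite[Lemma~5]{bxb}}]\label{lem:iso}
Suppose that the cuts $\alpha<\beta$ of a string survive a merge list. Then the list gives $(\alpha,\beta]$ the same tokens, with
the same symbols, as it gives the word on these positions when that word is encoded alone.
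\end{lemma}

\begin{lemma}[one pair per word]\label{lem:unique}
Fix a merge list and a word $w$. Over all strings and all prefixes of the list, at most one pair that occurs spells $w$, and at
most one merge creates a token that spells $w$.
\end{lemma}

\begin{proof}
Encode $w$ alone. Its tokenisation changes only when the number of tokens drops, so it passes through at most one state with two
tokens and becomes one token at most once. By Lemma~\ref{lem:iso}, a pair that spells $w$ is this state, and a merge that creates
$w$ is this step.
\end{proof}

\paragraph{The optimum and its words.} Let $\sigma$ be a sequence of $k$ partial merges. Its $r$-th rule creates a symbol that
spells a word $w_r$, the concatenation of two letters or earlier words. Each replacement by rule $r$ is a \emph{node} with
\emph{label} $r$. The nodes form a forest whose roots are the final tokens of two or more letters, and labels increase strictly
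towards the roots. $\OPT(\T,k)$ is the largest saving of such a sequence. A merge may be empty, so $\OPT$ is nondecreasing in $k$.
The next bound is standard for grammars; compare \cite{charikar}.

\begin{lemma}[few factors]\label{lem:factors}
For $j\ge2$, the words $w_1,\dots,w_k$ have at most $(j-1)k$ distinct factors of $j$ letters. They contain at most $2k$ distinct
letters.
\end{lemma}

\begin{proof}
Take the least $r$ such that $w_r$ contains a given factor of $j\ge2$ letters. The factor lies in neither operand of rule $r$, so
it crosses the cut between them, in one of at most $j-1$ positions. Every letter of a word $w_r$ is an operand of some rule.
\end{proof}

\section{Warm-up: one row by hand, and why simpler arguments fail}\label{sec:warmup}

\subsection{One row, worked by hand}

The optimum splits the row $\str{xaby}$ as $\tok{xa}\tok{by}$ and saves $2$. Suppose that its three letter pairs are frequent in
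the corpus and its longer factors are rare. If $\str{ab}$ is slightly more frequent than the other two, greedy takes it first and
saves $1$. A random order takes $\str{ab}$ first with probability $\frac13$ and otherwise saves $2$, so it saves $\frac53$ on
average.

Divide this saving between the two optimal tokens, giving half of the merge $\str{ab}$ to each. The token $\str{xa}$ receives $1$
if it is merged and $\frac12$ if it loses a letter. In a longer row it can lose a letter on either side. Then each of its three
cuts is equally likely to be erased first, and it receives at least $\frac23$ on average.

\subsection{Why simpler arguments fail}

\paragraph{The optimal rules cannot simply be replayed.} Suppose that $\sigma$ builds $\str{abcd}$ by the rules
$(\str a,\str b)$, $(\tok{ab},\str c)$ and $(\tok{abc},\str d)$. If an earlier full merge joins $\str a$ to the letter on its
left, none of the three applies. One unwanted replacement can thus cancel arbitrarily many. The list needs rules for what remains
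of the word, which is why we work with factors.

\paragraph{Different cuts are not independent.} On a long row whose letter pairs are all distinct, merging these pairs in random
order covers a fraction $1-e^{-2}\approx0.86$ of the letters \cite{flory}. But all occurrences of a pair are merged together, and
on $\str{abcabc}\cdots$ the fraction is $\frac23$. Our argument uses only linearity of expectation.

\paragraph{The scan skips cuts in runs.} Suppose that the last two letters $\str a$ of $\str{xaaay}$ form an optimal token. The
full merge of $(\str a,\str a)$ erases the left end of this token, the merge of $(\str a,\str y)$ erases its right end, and no
merge erases its middle. The average gain is then $\frac12$. The extra merge of $(\tok{aa},\str a)$ repairs this.

\section{The averaging argument}\label{sec:proof}

\subsection{The trainer}

\begin{definition}[random-order BPE]\label{def:trainer}
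Fix a training table and a threshold $\lambda\ge0$. A pair is \emph{eligible} if its current count in the table exceeds $\lambda$.
The \emph{move} of a pair is its full merge. For a pair $(a,a)$ of equal letters the move has a second full merge, of $([aa],a)$,
which is put on the list even if it replaces nothing. While an eligible pair exists, the trainer chooses one uniformly at random
and makes its move.
\end{definition}

Every move erases a cut, so the number of moves is at most the total length of the rows.

\begin{lemma}[moves]\label{lem:moves}
On any string, the move of $(X,Y)$ erases only cuts at which $X$ and $Y$ meet before the move. If $X\ne Y$, it erases all of them.
If $X=Y$ is a letter and one of these cuts, $e$, survives, then the move erases $e-1$ and $e+1$.
\end{lemma}

\begin{proof}
For a move with one merge, the first claim is immediate, and occurrences of an unequal pair do not overlap. The move of $(a,a)$
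turns each maximal run of at least two tokens $a$ into tokens $[aa]$, the last of which becomes $[aaa]$ if the run is odd. It
changes nothing else, because $[aa]$ is fresh. Each letter of the run ends in a token of at least two letters within the run, so a
surviving cut inside the run has both of its neighbours erased.
\end{proof}

\subsection{One piece}

Apply the moves of a run, as they are made, to a string $s$, which need not belong to the training table. A \emph{piece} is an
interval $P=(\alpha,\beta]$ of $s$ with $L=\beta-\alpha\ge2$ letters. Its \emph{end cuts} are $\alpha$ and $\beta$, and its
\emph{inner cuts} are those between them. Its \emph{credit} $c$ is the number of erased inner cuts plus half the number of erased
end cuts. Credits never decrease, and the credits of disjoint pieces sum to at most the saving.

Let $t$ be the number of surviving cuts among $\alpha,\dots,\beta$, and $b$ the number of surviving end cuts. Then
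\begin{equation}\label{eq:credit}
c=L-t+\frac b2,
\end{equation}
and exactly $\max(t-2,0)$ occurrences of pairs lie wholly inside $P$. An occurrence, identified by its positions, is
\emph{blocked} if it is present while its pair is not eligible, at the start of the run or after some move. Put
\[
\tau(2)=\tfrac23,\qquad\tau(3)=\tfrac43,\qquad\tau(L)=L-2\quad(L\ge4).
\]
Note that $\tau(L)\ge\frac23(L-1)$ for all $L\ge2$, and that $\tau(6)=\frac23\cdot6$.

\begin{lemma}[one piece]\label{lem:piece}
Let $c_P$ be the final credit of a piece $P$ of $L$ letters, and $B_P$ the number of blocked occurrences inside $P$. Then
\[
\E\bigl[\min(c_P,L-1)+B_P\bigr]\;\ge\;\tau(L).
\]
For $L\ge4$ the inequality holds in every run, without the expectation.
\end{lemma}

\begin{proof}
Let $L\ge4$. At the end no pair is eligible, so $B_P\ge\max(t-2,0)$. By \eqref{eq:credit}, $c_P\ge L-t\ge L-2-B_P$, which proves
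the claim.

Now let $L\le3$. Define
\[
A=L-2+\frac b2-\frac{t-2}3,\qquad \Phi=\begin{cases}A&\text{if }t\ge2,\\ L-1&\text{if }t\le1.\end{cases}
\]
Initially $t=L+1$ and $b=2$, so $\Phi=\frac23(L-1)=\tau(L)$. If $t\le1$, then $b\le t$ gives $A\le L-\frac76$. So $\Phi\ge A$
always. Erasing an inner cut raises $A$ by $\frac13$, and erasing an end cut lowers it by $\frac16$.

Call $P$ \emph{active} if an eligible pair occurs inside it; then $t\ge3$ and $\Phi=A$. We claim that, while $P$ is active,
\begin{equation}\label{eq:drift}
\sum_{\text{eligible pairs}}\bigl(\text{change of $\Phi$ under the move of the pair}\bigr)\;\ge\;0 .
\end{equation}
By Lemma~\ref{lem:moves}, each cut is erased by at most one of these moves. Take an occurrence of an eligible pair $\pi$ inside
$P$, and let $e$ be the inner cut at which its tokens meet.

\emph{Case 1: the move of $\pi$ erases an inner cut.} This contributes $\frac13$ to the sum of the changes of $A$. The only
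negative contributions come from the two end cuts, at most $\frac16$ each. So the changes of $A$ have a nonnegative sum, and each
change of $\Phi$ is at least the change of $A$.

\emph{Case 2: it erases no inner cut.} Then $e$ survives the move, so $\pi=(X,X)$, and $X$ is a letter because $L\le3$. By
Lemma~\ref{lem:moves} the move erases $e-1$ and $e+1$. These are not inner cuts, so they are the end cuts and $L=2$. The move
leaves $t=1$ and raises $\Phi$ from $\frac23$ to $1$. The pair $\pi$ meets at all three cuts of $P$, so no other move changes
$\Phi$.

This proves \eqref{eq:drift}. Stop the run at the first moment at which $P$ is not active. This happens after a bounded number of
moves, each chosen uniformly, so at that moment $\E[\Phi]\ge\tau(L)$. If then $t\le1$, \eqref{eq:credit} gives
$\min(c,L-1)=L-1=\Phi$. If $t\ge2$, it gives $\min(c,L-1)=c=\Phi-\frac23(t-2)$, and the $t-2$ occurrences inside $P$ are blocked.
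The credit can only grow afterwards. So in both cases $\min(c_P,L-1)+B_P$ is at least the stopped value of $\Phi$.
\end{proof}

\subsection{The random-order inequality and the main theorem}

\begin{lemma}[cutting]\label{lem:cutting}
Inside the tokens of any tokenisation with saving $U$ there are disjoint pieces, of lengths $L_P\le6$, with
\[
\sum_P\tau(L_P)\ge\tfrac23U\qquad\text{and}\qquad\sum_P(L_P-1)\le U .
\]
\end{lemma}

\begin{proof}
Write the length of a token as $6j+L$ with $1\le L\le6$. Cut it into $j$ pieces of six letters and a last part of $L$ letters,
which is dropped if $L=1$. The token saves $6j+L-1$. The values $\tau$ of its pieces sum to at least $4j+\frac23(L-1)$, and the
values $L_P-1$ sum to $5j+L-1$.
\end{proof}

\begin{theorem}[random-order inequality]\label{thm:ineq}
Run random-order BPE with threshold $\lambda$ on a table $\T$. Let $\T'$ be $\T$ itself or any fixed table obtained from it by
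deleting rows or lowering weights. Let $G$ be the saving of the resulting list on $\T'$, and $U=\OPT(\T',k)$. Then
\[
\E[\min(G,U)]\;\ge\;\tfrac23U-24k\lambda .
\]
In particular $U\le\frac32\E[G]+36k\lambda$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:cutting} to the final tokenisation of an optimal sequence for $\T'$, with words $w_1,\dots,w_k$. The sum
$\sum_P\min(c_P,L_P-1)$ is at most $G$ and at most $U$. By Lemma~\ref{lem:piece},
\[
\E[\min(G,U)]\;\ge\;\tfrac23U-\E\Bigl[\sum_PB_P\Bigr].
\]
We bound the last sum in every run. Fix a word $w$ that is spelled by a blocked occurrence. By Lemma~\ref{lem:unique} only one
pair $(X,Y)$ ever spells $w$. Consider the first moment, at the start or after a move, at which this pair occurs in $\T$ and is
not eligible. It gains no occurrence later, since merges create only fresh symbols and never make two old tokens adjacent. So all
its blocked occurrences are present at that moment. By \eqref{eq:raw} their weight in $\T$, and hence in $\T'$, is at most
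$2\lambda$. It is at most $\lambda$ if $w$ has odd length, because then $X\ne Y$.

A blocked occurrence inside a piece spells a factor of some $w_r$ with two to six letters. By Lemma~\ref{lem:factors},
\[
\sum_PB_P\;\le\;(1+3+5)k\cdot2\lambda+(2+4)k\cdot\lambda\;=\;24k\lambda .\qedhere
\]
\end{proof}

\begin{theorem}[main theorem]\label{thm:main}
Given $\T$, $k$ and $K$, one greedy run and $22$ runs of random-order BPE produce a list of at most $K$ merges whose expected
saving is at least $\bigl(\frac23-\frac{50k}K\bigr)\OPT(\T,k)$.
\end{theorem}

\begin{proof}
Let $U=\OPT(\T,k)>0$, and compute $U_0=\BPE(\T,k)$. Then $\cc U\le U_0\le U$ \cite[Theorem~19(a)]{bxb}. Run random-order BPE with
each threshold
\[
\lambda_j=\frac{2U_0}K\Bigl(\frac{25}{24}\Bigr)^j,\qquad j=0,\dots,21,
\]
keep the first $K$ merges of each list, and output the best of these lists. Since $(25/24)^{21}>2.35>1/\cc$, one of the thresholds
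satisfies $2U/K\le\lambda\le\frac{25}{24}\cdot2U/K$. Consider its run, and let $G$ be the saving of the whole list.

A move has at most two merges, and its first merge saves more than $\lambda$. So if the list has more than $K$ merges, the first
$K$ of them save at least $K\lambda/2\ge U$. In every case the shortened list saves at least $\min(G,U)$. By
Theorem~\ref{thm:ineq} its expected saving is at least $\frac23U-24k\lambda\ge\frac23U-50kU/K$.
\end{proof}

\section{The matching upper bound}\label{sec:upper}

\begin{theorem}[matching construction]\label{thm:upper}
Let $q\ge3$, let $m\ge2$ be even, and put $R=q(q-1)(q-2)/3$. There is a table $\T$ over $q$ letters such that, for every $K$ and
every $k\ge q(q-1)$,
\[
\OPT^m(\T,K)\;\le\;\frac23\Bigl(1+\frac1m+\frac KR\Bigr)\OPT(\T,k).
\]
\end{theorem}

\begin{proof}
Up to rotation there are $R$ ordered triples $(a,b,c)$ of distinct letters. For one triple from each class take the row $(abc)^m$,
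with weight $1$. One partial merge for each of the $q(q-1)$ pairs of distinct letters joins positions $1$ and $2$, positions $3$
and $4$, and so on, in every row. So $\OPT(\T,k)\ge\frac32mR$.

Now take any merge list and any row. The first merge that changes the row joins two letters. If its pair is $(a,b)$ or $(b,c)$, it
makes $m$ replacements and leaves no two single letters adjacent. If its pair is $(c,a)$, it makes $m-1$ replacements and leaves
adjacent single letters only in the first two and the last two positions. So merges of two letters save at most $m+1$ in the row.

Every other merge creates a word of at least three letters. Its first three letters determine the row, so the merge acts in only
one row, where it makes at most $m$ replacements. Hence $\OPT^m(\T,K)\le(m+1)R+mK$.
\end{proof}

The bound also holds for a single string: join the rows by distinct new letters, and note that a merge involving one of them makes
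at most one replacement. For $q=256$ we have $q(q-1)=65{,}280$ and $R=5{,}527{,}040$. With $m=1000$ and $K=2^{18}$ the factor is
below $0.7$.

\begin{proposition}[greedy with extra merges]\label{prop:greedy}
For $k\ge2$ and $q=\lfloor\sqrt{k/2}\rfloor$,
\[
\frac1{2+k/K}\;\le\;\rho(k,K)\;\le\;\frac12+\frac1{2q^2}+\frac K{2q^3}.
\]
The upper bound also holds against $\OPT^m(\T,k)$.
\end{proposition}

\begin{proof}
Some $i<K$ has $g_{i+1}\le G_K/K$. Inequality \eqref{eq:shadow} holds on tables for every $i$ \cite[Theorem~19(a)]{bxb}, and gives
$\OPT(\T,k)\le(2+k/K)G_K$.

For the upper bound take four disjoint sets of $q$ letters. The rows, all of weight $1$, are the $q^4$ words $abcd$ with one letter
from each set in order, and the $q^2$ words $bc$. An unmerged pair $(b,c)$ has count $q^2+1$ as long as only such pairs have been
merged. A pair $(a,b)$ or $(c,d)$ has count at most $q^2$, and a pair that spells three or more letters has count at most $q$. So
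greedy first merges all pairs $(b,c)$, and afterwards each merge saves at most $q$. Its saving is at most $q^4+q^2+Kq$. The $2q^2$
full merges of the pairs $(a,b)$ and $(c,d)$ save $2q^4$.
\end{proof}

\begin{theorem}[the exact worst case]\label{thm:exact}
If $K/k\to\infty$ and $K/k^{3/2}\to0$, then $\gamma(k,K)\to\frac23$ and $\rho(k,K)\to\frac12$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives $\gamma(k,K)\ge\frac23-50k/K$. Theorem~\ref{thm:upper}, with $q=\lfloor\sqrt k\rfloor$ and
$m\to\infty$, gives $\gamma(k,K)\le\frac23+O(K/k^{3/2})$. The limit of $\rho$ follows from Proposition~\ref{prop:greedy}.
\end{proof}

\section{New text and a deterministic trainer}\label{sec:convert}

The error term of Theorem~\ref{thm:ineq} vanishes if the trainer is told which words matter. A \emph{dictionary} is a finite set
$\D$ of words of at least two letters that contains all factors of at least two letters of its words. To \emph{train on} $\D$ is
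to run the trainer with $\lambda=0$ on the table whose rows are the words of $\D$.

\begin{lemma}[dictionaries]\label{lem:dict}
Every run on a dictionary $\D$ makes at most $|\D|$ moves. In any string, a piece that spells a word of $\D$ contains no blocked
occurrence.
\end{lemma}

\begin{proof}
The first merge of a move creates a word of $\D$, and different moves create different words (Lemma~\ref{lem:unique}). A pair that
occurs inside the piece spells some $w\in\D$. By Lemma~\ref{lem:iso} it is the current tokenisation of the row $w$, so it is
eligible.
\end{proof}

So $k$ rules can be converted into a merge list without looking at any corpus, and the guarantee holds on every text.

\begin{theorem}[conversion]\label{thm:convert}
Let $w_1,\dots,w_k$ be the words of $k$ rules. There is a random list of at most $16k$ merges, depending only on these words, with
the following property. If a string can be segmented into letters and words $w_r$ with saving $U$, then the expected saving of the
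list on that string is at least $\frac23U$. Consequently $\OPT^m(\T,16k)\ge\frac23\OPT(\T,k)$ for every table.
\end{theorem}

\begin{proof}
Train on the dictionary of all factors of the $w_r$ with two to six letters. By Lemma~\ref{lem:factors} it has at most $15k$ words,
at most $k$ of them with two letters. So there are at most $15k$ moves, and at most $k$ of them have a second merge. Cut the
segmentation into pieces by Lemma~\ref{lem:cutting}. No piece has a blocked occurrence, so by Lemma~\ref{lem:piece} the expected
saving is at least $\sum_P\tau(L_P)\ge\frac23U$. For the last claim, take the words of an optimal sequence, sum over the rows, and
choose an outcome that is at least the mean.
\end{proof}

\begin{proposition}[deterministic trainer]\label{prop:det}
Given $\T$ and $K\ge2$, one can find in deterministic polynomial time a list of at most $K$ merges whose saving $G$ satisfies, for
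every $k$,
\[
\Bigl(1+\frac{900k}{\lfloor K/2\rfloor}\Bigr)G\;\ge\;\frac23\OPT(\T,k).
\]
\end{proposition}

\begin{proof}
Let $j=\lfloor K/2\rfloor$. Rank the factors of $\T$ with two to six letters by their number of occurrences, overlaps included,
with ties in favour of shorter words. The first $j$ form a dictionary $\D$. Let $f$ be the number of occurrences of the $j$-th; if
there are fewer than $j$ factors, take all of them and put $f=0$. By dynamic programming, choose disjoint pieces that spell words
of $\D$ and maximise $S=\sum_P\tau(L_P)$.

Train on $\D$, but always choose the move that maximises the total change of $\Phi$ over the active pieces with at most three
letters. By \eqref{eq:drift} this change is nonnegative. No occurrence inside a piece is blocked, so a piece is active exactly
while $t\ge3$, and its final credit is at least its value of $\Phi$ when it stops being active. Together with the case $L\ge4$ of
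Lemma~\ref{lem:piece}, this gives $G\ge S$. The list has at most $2j$ merges.

The pieces that Lemma~\ref{lem:cutting} cuts from an optimal sequence spell at most $15k$ words. Each of these words outside $\D$
occurs at most $f$ times, and $\tau\le4$. So $S\ge\frac23\OPT(\T,k)-60kf$.

Finally let $F$ be the number of occurrences in $\T$ of two-letter words of $\D$. Every occurrence of a word of $\D$ starts with
one of them, and there are five possible lengths, so $jf\le5F$. At the end none of the $F$ occurrences consists of two single
letters, since its pair would be eligible. One replacement destroys at most three adjacencies of single letters, so $F\le3G$.
Hence $60kf\le900kG/j$.
\end{proof}

\section{Equal budgets}\label{sec:equal}

With no extra merges at all, the best list already has the guarantee that greedy approaches with many.

\begin{theorem}[equal budgets]\label{thm:half}
$\OPT^m(\T,k)\ge\frac12\OPT(\T,k)$ for every table and every $k$. Hence $\frac12\le\inf_k\gamma(k,k)\le\frac23$.
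\end{theorem}

The upper bound is Theorem~\ref{thm:upper} with $K=k=q(q-1)$. For the lower bound, write the table as one string $s$, with each row
repeated as often as its weight and a distinct new letter between consecutive copies. Let $\sigma$ be an optimal sequence for the
table, replayed in every copy, and $U$ its saving. The list we construct never involves a new letter, so it has the same saving on
$s$ and on $\T$.

\paragraph{Shadows and windows.} We recall the notions of \cite[Section~5]{bxb}. Fix a merge list with saving $G$ on $s$, and call
its output the \emph{actual} tokenisation. The \emph{shadow} is the output of the sublist of those merges that join two letters.
It consists of single letters and, say, $M$ tokens of two letters. Let $N$ be the number of letters that are single in the shadow
but not in the actual tokenisation.

A \emph{window} is the interval from one single letter of the shadow to the next, both included. If it contains $\nu$ two-letter
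tokens of the shadow, it has $2\nu+1$ inner cuts. A window is \emph{marked} if it lies inside a final token of $\sigma$. Its
\emph{node} is then the lowest node of $\sigma$ that contains it, and its label is the label of that node. A marked window is
\emph{kept} if both of its end letters are also single in the actual tokenisation. For every string and list, the following hold
\cite[Lemmas~7 and~10]{bxb}.
\begin{itemize}
\item[(S1)] $N\le G-M$.
\item[(S2)] There are at least $U-2M$ marked windows, and their nodes are distinct.
\item[(S3)] Marked windows with the same label spell the same word.
\end{itemize}
In \cite{bxb} these facts yield $U-2G$ kept windows. We need that many windows of a more special kind. Call a kept window
\emph{lean} if at most $\nu$ of its $2\nu+1$ inner cuts are erased in the actual tokenisation.

\begin{lemma}[lean windows]\label{lem:lean}
\begin{enumerate}
\item[(a)] There are at least $U-2G$ lean windows.
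\item[(b)] Let $I$ be an interval inside a final token of $\sigma$ whose end letters are single both in the shadow and in the
actual tokenisation. If $I$ has $u$ inner cuts, $g$ of which are erased in the actual tokenisation, then $I$ contains at least
$u-2g$ lean windows.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $Z$ be the number of kept windows that are not lean. Split $s$ on both sides of each end letter of each kept window. These
cuts survive in both tokenisations. So by Lemma~\ref{lem:iso}, applied to the list and to its sublist, (S1) holds on each part
separately. In a kept window that is not lean, the letters strictly between the two ends form one part. This part has $N=0$,
$M=\nu$ and $G\ge\nu+1$, so it satisfies (S1) with one unit to spare. Summing over the parts gives $N+Z\le G-M$.

Each of the $N$ letters is an end of at most two windows. By (S2), the number of lean windows is therefore at least
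$U-2M-2N-Z\ge U-2G$.

(b) The end cuts of $I$ survive in both tokenisations, so the same count can be made inside $I$. The inner cuts of $I$ are
partitioned by the windows in $I$, all of which are marked. So if $I$ contains $M_I$ two-letter tokens of the shadow, it contains
exactly $u-2M_I$ marked windows. This replaces (S2), and $g$ replaces $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Build a list in rounds $r=1,\dots,k$. In round $r$, if some lean window has label $r$, append the full merge of its first two
actual tokens; otherwise do nothing. By (S3) and Lemma~\ref{lem:iso}, all kept windows with label $r$ carry the same actual tokens,
so the pair does not depend on the window chosen.

We show by induction that after round $r$ every lean window has a label above $r$. This is trivial for $r=0$. Suppose that after
round $r$ there is a lean window $W$, with $2\nu+1$ inner cuts, whose node $v$ has label at most $r$. The end letters of $W$ are
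single in both tokenisations, so they were single before the round too. Let $g\le\nu$ be the number of inner cuts of $W$ that were
erased before the round. By Lemma~\ref{lem:lean}(b), $W$ then contained at least $2\nu+1-2g\ge1$ lean windows.

The nodes of these windows are distinct, and each is $v$ or lies below $v$. A node below $v$ has label at most $r-1$, which the
induction hypothesis excludes. So there was exactly one such window $W'$, its node is $v$, and its label is $r$. Since there was
only one, $g=\nu$.

Round $r$ therefore merged the pair formed by the first two tokens of $W'$. A full merge replaces this occurrence, or one that
overlaps it on the left. The cut so erased is an inner cut of $W$ or its left end cut, and the end cut survives because the first
letter of $W$ stays single. So at least $\nu+1$ inner cuts of $W$ are erased after the round, and $W$ is not lean. This
contradiction completes the induction.

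After round $k$ no lean window exists, and Lemma~\ref{lem:lean}(a) gives $U\le2G$.
\end{proof}

\section{Larger budgets}\label{sec:large}

The construction of Section~\ref{sec:upper} is defeated by about $k^{3/2}$ merges. Longer periods keep a gap open almost up to
$k^2$, and beyond that greedy itself closes it.

\begin{theorem}[catching up]\label{thm:large}
Fix an integer $\ell\ge2$.
\begin{enumerate}
\item[(a)] $\rho(k,K)\ge\bigl(1-\frac1\ell\bigr)\big/\bigl(1+\frac{2\ell^4k^2}K\bigr)$. Hence $\liminf\rho(k,K)\ge1$ if
$K/k^2\to\infty$.
\item[(b)] If $k\to\infty$ and $K/k^{2-1/\ell}\to0$, then $\limsup\gamma(k,K)\le1-\frac1{(\ell-1)(2\ell-1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $U=\OPT(\T,k)$. Take $i<K$ with $g_{i+1}\le G_K/K$, and consider greedy's tokenisation after $i$ merges. Cut each optimal
token of at least two letters into \emph{blocks} of $\ell$ letters and a last block of $1$ to $\ell$ letters. The blocks have at
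least $(1-\frac1\ell)U$ inner cuts in total.

Consider a maximal stretch of $j$ consecutive blocks, with $n$ letters. It has $n+1$ cuts, ends included, and shares none with
another stretch. Group its blocks into $\lceil j/2\rceil$ intervals of at most two blocks. If $p$ occurrences of pairs lie inside
these intervals, at most $2\lceil j/2\rceil+p\le j+1+p$ cuts of the stretch survive. So at least $n-j-p$ are erased, and $n-j$ is
the number of inner cuts of the blocks.

A pair inside an interval spells the concatenation of two possibly empty factors of the words $w_r$, each of at most $\ell$
letters. By Lemma~\ref{lem:factors} there are at most $1+2k+\binom\ell2k\le\ell^2k$ such factors. By Lemma~\ref{lem:unique} and
\eqref{eq:raw}, the numbers $p$ sum to at most $\ell^4k^2\cdot2g_{i+1}$. Hence
$G_K\ge G_i\ge(1-\frac1\ell)U-2\ell^4k^2G_K/K$.

(b) Let $d=2\ell-1$ and $q=\lfloor(k/2)^{1/\ell}\rfloor$, and let $m\ge2d^2+2$ be a multiple of $\ell$. For each word $x$ of $d$
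distinct letters out of $q$, up to rotation, take the row $x^m$, with weight $1$ and $n=dm$ letters. The number of rows is
$R=\Theta(q^d)=\Theta(k^{2-1/\ell})$. One partial merge for each word of $2$ to $\ell$ letters, at most $2q^\ell\le k$ in all,
divides every row into tokens of $\ell$ letters. So $\OPT(\T,k)\ge(1-\frac1\ell)dmR$.

Take a list of $K$ merges. A word of at least $d$ letters occurs in at most one row, so in all but $K$ rows every token stays
shorter than $d$. Fix such a row. The merges that change it create distinct factors of fewer than $d$ letters
(Lemma~\ref{lem:unique}), so there are at most $d^2$ of them. We claim that after $j$ of them, two cuts in $[jd,\,n-jd]$ at
distance $d$ either both survive or are both erased.

This holds for $j=0$. Let the next merge have the pair $(X,Y)$. It spells fewer than $d$ letters, all distinct, so $X\ne Y$ and
the merge erases every cut at which $X$ and $Y$ meet. Suppose that they meet at $e$, and that $e$ and $e'=e\pm d$ lie in
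$[(j+1)d,\,n-(j+1)d]$. The cuts of this occurrence and their translates lie in $[jd,\,n-jd]$. By induction two tokens with the
same spellings meet at $e'$, and by Lemma~\ref{lem:unique} they are $X$ and $Y$. So $e'$ is erased too, which proves the claim.

In the end the surviving cuts are periodic on $[d^3,\,n-d^3]$. Each period has at least two of them, since tokens are shorter than
$d$. So the row has at least $2(m-2d^2)$ tokens, and
\[
\frac{\OPT^m(\T,K)}{\OPT(\T,k)}\;\le\;\frac{(d-2)+4d^2/m+dK/R}{d\,(1-1/\ell)} .
\]
Let $m\to\infty$ and use $K/R\to0$. The limit is $\frac{\ell(2\ell-3)}{(\ell-1)(2\ell-1)}=1-\frac1{(\ell-1)(2\ell-1)}$.
\end{proof}

\section{Related work}\label{sec:related}

\paragraph{Other algorithms for the saving.} The algorithm EvenOdd of Kozma and Voderholzer saves half of the optimum with $k$
rules \cite[Theorem~4]{kv}. Its merges are partial, so it gives no bound on $\gamma$. On a fixed alphabet, the ratio of greedy tends
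to $1$ as $k$ grows \cite[Theorem~5]{fixed}. That proof bounds the number of surviving cuts by counting short pairs. Our treatment
of long pieces and Theorem~\ref{thm:large}(a) use the same idea, with the factors of the optimal words in place of all short words.
Ion et al.~\cite{ion} approximate the saving of vocabularies of arbitrary strings, which is a different optimum.

\paragraph{Random orders and periodic strings.} Pairing adjacent sites of a line in random order goes back to Flory \cite{flory},
and Dyer and Frieze \cite{dyer} analyse random greedy matching in graphs. In those processes edges are taken one at a time. Here
an adversary groups the cuts into classes that are erased together, and merged tokens merge again. Separate treatment of runs of
one letter is familiar from recompression \cite{jez}. The principle behind our upper bounds, that a local rule must treat a periodic
string periodically, also underlies density bounds for minimisers and other sampling schemes \cite{kille}.

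\paragraph{Token counts.} The number of remaining tokens is much harder to approximate than the saving \cite{binary,kastreva}.
Bastan et al.~\cite{bastan} give algorithms for that objective which exceed the budget, for vocabularies of arbitrary strings with
optimal segmentation. Our results concern merge lists and the saving.

\section{Limitations and open problems}\label{sec:limits}

\paragraph{Equal budgets.} We determine the best guarantee only for lists longer than the optimum's: by a factor $16$ for
existence, and by $O(1/\varepsilon)$ in polynomial time. At $K=k$ the value of $\inf_k\gamma(k,k)$ in $[\frac12,\frac23]$ is open.
Theorem~\ref{thm:half} starts from an optimal partial sequence, so it gives no new polynomial-time ratio at $K=k$. The constants
$16$, $36$ and $50$ are not optimised.

\paragraph{The benchmark.} All our guarantees also hold against the best list of $k$ merges, and greedy is limited to $\frac12$
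against that benchmark too (Proposition~\ref{prop:greedy}). The upper bound $\frac23$ uses partial merges. The best polynomial-time
ratio against $\OPT^m$ may be higher.

\paragraph{Prefixes and intermediate budgets.} Every prefix of a greedy list is a greedy list. We prove nothing about short
prefixes of a random-order list, and the best guarantee of one list that serves all budgets is open. So are the exact limits of
$\gamma$ and $\rho$ for $k^{3/2}\ll K\ll k^2$.

\paragraph{What is measured.} These are worst-case bounds, and the hard inputs are periodic words over alphabets that grow with
$k$. They do not say that a random order compresses natural text better than greedy does, or that it leads to a better language
model.

\end{document}
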